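# Stochastic Rank-1 Pricing: The Minimax Regret of Multilateral Trade with Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermediary repeatedly posts prices to $d$ agents, of whom $b$ are buyers and the rest are sellers. A trade happens only if everyone accepts, and the intermediary sees only whether it happened. We determine the minimax regret in profit when the valuations are independent. Up to logarithmic factors and a start-up cost that is polynomial in $d$, the regret in $n$ steps is $b\min\{n,\ (dn)^{2/3},\ d\sqrt{Kn}\}$, where $K\ge3$ bounds the size of each unknown support and may be infinite. When a constant fraction of the agents are buyers, this rate is tight at every horizon. The exponents of pricing to a single buyer therefore hold for any number of independent agents. Our algorithm treats the probability of a trade as a rank-1 tensor, as in rank-1 bandits, and applies elimination to a reward that is not rank 1.

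## 1 Introduction

We ask how quickly one can learn profitable prices for a deal that needs everyone's consent, when a failed deal does not reveal who refused. Two examples motivate the question.

In the first, a contractor buys $d-1$ parts from different suppliers and sells the assembled product to one client. The contractor quotes a price to each party, and a single refusal cancels the order. In the second, a provider offers a shared facility to $d$ users and asks each for a fee. The users vote in secret, and the facility is built only if the vote is unanimous.

Both are instances of *multilateral trade*. With a single buyer, the optimal regret is of order $n^{2/3}$ [14], or $\sqrt{Kn}$ when the valuation takes $K$ unknown values [7]. Castiglioni et al. [6] recently obtained $\tilde O(n^{2/3})$ regret for two agents, and asked whether the curse of dimensionality can also be avoided with more agents. For constant $d$, Bacchiocchi et al. [3] obtained $\tilde O(\sqrt{K^dn})$. Both papers allow correlated valuations. We settle the question for independent valuations, a standard assumption in mechanism design. We know of no earlier bound for this problem that benefits from independence when $d\ge3$.

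Our starting point is the rank-1 bandit of Katariya et al. [12], where the learner sees only the product of two independent random variables. Their insight is that one factor merely rescales the other. Each factor can thus be learned against partners that are steadily replaced by better ones, so exploration becomes cheaper as it becomes more precise. In our problem, the trade indicator is a product of $d$ unobserved independent indicators, so each factor is likewise rescaled by the others.

This paper has three contributions. First, we design $\tt TradeElim$, an elimination algorithm that learns about all agents at once while posting nearly optimal prices. Second, we prove that its regret is $\tilde O(b\min\{(dn)^{2/3},d\sqrt{Kn}\})$ plus a start-up cost. We assume nothing about densities or about the smallest acceptance probability. Third, we prove a lower bound with the same dependence on $b$, $d$, $K$, and $n$.

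We write $[n]=\{1,\dots,n\}$, and $\mathrm{kl}(p,q)$ for the Kullback-Leibler divergence between Bernoulli distributions. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Setting

There are $b\ge1$ buyers and $d-b\ge0$ sellers. In each step, every agent draws a valuation in $[0,1]$ from its own unknown distribution, independently across agents and steps. Each distribution has at most $K$ support points, whose locations are unknown. The choice $K=\infty$ allows arbitrary distributions.

The learner knows $b$, $d$, $K$, and $n$. In each step, it posts a price in $[0,1]$ to every agent. A buyer accepts any price up to its valuation, and a seller accepts any price at or above its valuation. If all accept, the learner collects from the buyers and pays the sellers. It observes only whether this happened.

A change of variables treats buyers and sellers alike. Let $x_i$ be the price if agent $i$ is a seller, and one minus the price if it is a buyer. We call $x\in[0,1]^d$ an *offer*. Agent $i$ accepts with probability $F_i(x_i)$, where $F_i$ is the distribution function of a random *threshold* in $[0,1]$. In particular, $F_i(1)=1$. A trade earns $b-\sum_ix_i$. Define
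$$P(x)=\prod_{i=1}^dF_i(x_i),\qquad w(x)=1-\frac1b\sum_{i=1}^dx_i,\qquad r(x)=w(x)P(x).$$
We call $w$ the *margin*. The expected profit of $x$ is $b\,r(x)$.

The *break-even offer*, with $x_i=b/d$ for all $i$, earns zero. Hence $r^*=\sup_xr(x)$ lies in $[0,1]$. If $x(t)$ is the offer in step $t$, the regret is
$$R(n)=b\,\mathbb E\Big[\sum_{t=1}^n\big(r^*-r(x(t))\big)\Big].$$
A single step contributes at most $d$. Our bounds are stated in terms of
$$\rho=\min\big\{n,\ (dn)^{2/3},\ d\sqrt{Kn}\big\}.$$

## 3 Naive Solutions

We first explain why standard methods fall short. Fix $d$, let $K=\infty$, and restrict the prices to a grid of width $\varepsilon$. The restriction costs regret of order $\varepsilon n$.

One option is to treat every offer as a separate arm. There are $\varepsilon^{-d}$ arms, and the best $\varepsilon$ gives regret of order $n^{(d+1)/(d+2)}$.

A second option is to learn each $F_i$ alone, by offering $1$ to all other agents, and then commit. This takes about $\varepsilon^{-3}$ steps at poor prices and gives $n^{3/4}$.

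A third option is a generalized linear bandit [10] with an exponential link and $D\approx d/\varepsilon$ parameters. Even if we ignore the dependence on the smallest trade probability, a bound of order $D\sqrt n$ again gives $n^{3/4}$.

Finally, $\tt Rank1Elim$ [12] does not apply directly. It requires the best row to be the same for every column. Here $P$ has rank 1 but $r$ does not, and the best price for one agent depends on the prices of the others. We must therefore eliminate whole offers, and the survivors need not form a product set over which one could average.

Logarithms would remove the partners' scaling on any set of offers, because $\log P$ is additive. Katariya et al. set this route aside, since the logarithm of an observation can be undefined and has the wrong mean. We avoid both problems by taking the logarithm of a waiting time.

## 4 $\tt TradeElim$ Algorithm

Let $\varepsilon=\rho/n$. If $\varepsilon\ge1/2$, $\tt TradeElim$ always posts the break-even offer. From now on, let $\varepsilon<1/2$. Then $\rho$ equals $(dn)^{2/3}$ or $d\sqrt{Kn}$, and in either case
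$$\varepsilon\ge\frac d{\sqrt n},\qquad \frac{d^2}{\varepsilon}\min\{K,1/\varepsilon\}\le\rho.\tag{1}$$
In particular, $d$ and $1/\varepsilon$ are at most $\sqrt n$. Set
$$\lambda=5\log n,\qquad \zeta=\frac1{100\sqrt{d\lambda}},\qquad S=\lceil8\lambda/\zeta^2\rceil=O(d\lambda^2).$$

The grid $\mathcal G$ starts at $0$ and ends at $1$. The point after $z$ is $\min\{1,\ z+\varepsilon\max\{z,b/d\}\}$. The grid has $G=O(\lambda/\varepsilon)$ points.

$\tt TradeElim$ is given in Algorithm 1. Its *screening* phase finds the offers whose profit is within a constant factor of the best. Its *elimination* phase then works in stages, and each stage halves the tolerated gap.

**Screening.** A *test* of point $z$ for agent $i$ at level $\tau$ posts $z$ to agent $i$ and $1$ to everyone else. It ends after $S$ trades or $S/\tau$ steps, whichever comes first. If it lasts $N$ steps, it returns $\hat a_i(z)=\sqrt{\log(N/S)}$. This estimates the non-increasing function
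$$a_i(z)=\sqrt{\log\big(1/\max\{F_i(z),\tau\}\big)}.$$

We estimate $a_i$ on the whole grid by *bisection*. We first test $0$ and $1$. Whenever two consecutive tested points have estimates more than $3\zeta$ apart and have grid points between them, we test a median of those grid points. At the end, each untested point takes the estimate of the nearest tested point to its right.

**Probes.** A *probe* of offer $x$ posts $x$ until the first trade. If this takes $N$ steps, the learner draws $N$ independent standard exponential variables, computes their sum $W$, and records
$$Y=-\log W-\gamma,$$
where $\gamma$ is Euler's constant. By Lemma 2 in Appendix A, $Y=\log P(x)+\xi$, where $\xi$ is a centered standard Gumbel variable. The law of $\xi$ does not depend on $x$ or on the agents.

**Plans.** Let $\phi(x)\in\{0,1\}^{[d]\times\mathcal G}$ be the indicator vector of the pairs $(i,x_i)$. On offers with $P(x)>0$, $\log P(x)$ is a linear function of $\phi(x)$.

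Let $X_\ell$ be the offers that remain in stage $\ell$, and let $\tilde\Delta_\ell=2^{-\ell}$. A *plan* for stage $\ell$ consists of a list $y^1,\dots,y^m\in X_{\ell-1}$ and a vector $\alpha(x)\in\mathbb R^m$ for each $x\in X_\ell$, such that
$$\sum_{s=1}^m\alpha_s(x)\phi(y^s)=\phi(x),\qquad \Pr\Big(\max_{x\in X_\ell}\Big|\sum_{s=1}^m\alpha_s(x)\xi_s\Big|>\frac{\tilde\Delta_\ell}8\Big)\le\frac1{n^2}.\tag{2}$$
Here $\xi_1,\dots,\xi_m$ are independent copies of $\xi$.

A plan always exists, since $X_\ell\subseteq X_{\ell-1}$ and one can list every remaining offer many times. Condition (2) contains no unknown quantity, and only finitely many triples $(\ell,X_{\ell-1},X_\ell)$ can occur. A shortest plan for each triple can therefore be fixed in advance.

**Algorithm 1** ($\tt TradeElim$).

1. For $\tau=1,1/2,1/4,\dots$, while $\tau>\varepsilon/2$:
   - Compute $\hat a_1,\dots,\hat a_d$ by bisection at level $\tau$.
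   - For $x\in\mathcal G^d$, set $\hat P(x)=\exp\big(-\sum_i\hat a_i(x_i)^2\big)$ and $\hat r(x)=w(x)\hat P(x)$.
   - Set $\hat r_{\max}=\max_x\hat r(x)$. If $\hat r_{\max}\ge10\tau$, go to line 3.
2. Post the break-even offer in all remaining steps.
3. Set $X_0=\{x:\hat r(x)\ge e^{-3/2}\hat r_{\max}\}$ and $X_1=\{x:\hat r(x)\ge e^{-3/4}\hat r_{\max}\}$.
4. For $\ell=1,2,\dots$, while $\tilde\Delta_\ell\ge\varepsilon$:
   - Probe the offers of a shortest plan and record $Y_1,\dots,Y_m$.
   - For $x\in X_\ell$, set $\hat f(x)=\log w(x)+\sum_s\alpha_s(x)Y_s$.
   - Set $X_{\ell+1}=\{x\in X_\ell:\hat f(x)\ge\max_{X_\ell}\hat f-\frac34\tilde\Delta_\ell\}$.
5. Post any remaining offer in all remaining steps.

## 5 Analysis

Section 5.1 bounds the regret of $\tt TradeElim$ from above, and Section 5.2 bounds the regret of every algorithm from below. Section 5.3 compares the two bounds.

### 5.1 Upper Bound

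Let $r^\circ=\max_{x\in\mathcal G^d}r(x)$, which is non-negative because $0\in\mathcal G$. Take any offer with a positive margin and round it up to the grid. This does not decrease $P$. It increases each $x_i$ by at most $\varepsilon(x_i+b/d)$, and so decreases $w$ by at most $2\varepsilon$. Therefore
$$r^\circ\ge r^*-2\varepsilon.\tag{3}$$

The *gap* of $x\in\mathcal G^d$ is $\Delta(x)=\log(r^\circ/r(x))$, and is infinite if $r(x)\le0$. We say that $X_\ell$ is *correct* if
$$\{x:\Delta(x)\le\tilde\Delta_\ell\}\subseteq X_\ell\subseteq\{x:\Delta(x)\le2\tilde\Delta_\ell\}.$$

**Theorem 1.** *There is a universal constant $C$ such that, for all $1\le b\le d$, $1\le K\le\infty$, and $n\ge1$, the regret of $\tt TradeElim$ on every instance satisfies*
$$R(n)\le C\,\big(b\rho+\min\{d\rho,\ d^{7/2}\}\big)\log^5(2n).$$

The proof has three steps. We show that screening is cheap and that all sets $X_\ell$ are correct with high probability. We then show that the regret of a probe is at most a constant times its gap, however rare trades are. Finally, we multiply this cost by the length of a shortest plan. The lemmas are in Appendix A.

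*Proof.* If $\varepsilon\ge1/2$, then $R(n)\le bn\le2b\rho$. So let $\varepsilon<1/2$. For the analysis, we let the algorithm continue past step $n$. Our bounds add up non-negative terms, so they also hold for the first $n$ steps.

*Failure events.* Let $\mathcal E$ be the event of Lemma 1. On $\mathcal E$, the sets $X_0$ and $X_1$ are correct if line 3 is reached.

Suppose that $X_0,\dots,X_\ell$ are correct. This event is determined before stage $\ell$ begins. By Lemma 2 and (2), with conditional probability at least $1-n^{-2}$,
$$|\hat f(x)-\log r(x)|\le\tilde\Delta_\ell/8\quad\text{for all }x\in X_\ell.$$
Since $X_\ell$ contains a best grid offer, $\max_{X_\ell}\hat f-\hat f(x)$ is then within $\tilde\Delta_\ell/4$ of $\Delta(x)$. Every offer with gap at most $\tilde\Delta_\ell/2$ is kept, and every kept offer has gap at most $\tilde\Delta_\ell$. So $X_{\ell+1}$ is correct.

There are $O(\lambda)$ stages. The probability that $\mathcal E$ fails or that some set is incorrect is therefore $O(\lambda^4n^{-2})$. These events contribute $dn\cdot O(\lambda^4n^{-2})=O(\lambda^4)$ to the regret.

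*Screening.* Whether a step belongs to screening is known before that step. We may therefore replace the expected profit of these steps by the realized profit. By Lemma 1 and (1), their contribution on $\mathcal E$ is
$$O\big(\lambda^5d^3\min\{K,1/\varepsilon,\sqrt d\}\big)=O\big(\lambda^5\min\{d\rho,d^{7/2}\}\big).$$
If line 2 is reached on $\mathcal E$, then $r^*\le14\varepsilon$, and the remaining steps contribute at most $14b\rho$.

*Elimination.* By (3), comparing with $r^\circ$ instead of $r^*$ loses at most $2b\rho$ in total. Suppose that $X_{\ell-1}$ and $X_\ell$ are correct. An offer $x$ probed in stage $\ell$ has $\Delta(x)\le4\tilde\Delta_\ell\le2$. The probe lasts $1/P(x)$ steps in expectation, so its expected regret against $r^\circ$ is
$$b\,\frac{r^\circ-r(x)}{P(x)}=b\,w(x)\big(e^{\Delta(x)}-1\big)\le4b\,\Delta(x)\le16b\,\tilde\Delta_\ell.$$
By Lemma 4, stage $\ell$ therefore contributes $O\big(b\lambda^4d^2\min\{K/\varepsilon,\ G/\tilde\Delta_\ell\}\big)$.

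We sum over the $O(\lambda)$ stages, using $\sum_\ell1/\tilde\Delta_\ell\le2/\varepsilon$ and $G=O(\lambda/\varepsilon)$. By (1), the total is
$$O\Big(b\lambda^5\frac{d^2}\varepsilon\min\{K,1/\varepsilon\}\Big)=O(\lambda^5b\rho).$$
If the last set is correct, the offer in line 5 has gap at most $2\varepsilon$ and contributes at most $2b\rho$. Adding all contributions proves the theorem. ∎

### 5.2 Lower Bound

The lower bound holds even for a learner that is given a set of $K$ points containing every support.

**Theorem 2.** *Let $d\ge2$, $1\le b\le d$, $3\le K\le\infty$, and $n\ge1$. For every algorithm, there is an instance with $R(n)\ge b\rho/1440$.*

We hide one slightly favorable price for each agent. The agents are paired, and the favorable offers in each pair have a fixed sum. This lets the best offer use all favorable prices at once without changing its margin.

*Proof.* Form $m=\lfloor d/2\rfloor\ge d/3$ pairs. An unpaired agent has threshold $0$. Fix an integer $2\le M\le K-1$ and set
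$$\bar z=\frac b{4m}\le\frac34,\qquad z_k=\frac{\bar z}2\cdot\frac{k-1}{M-1}\quad(k\in[M]),\qquad\beta=\frac8{7b},$$
$$\eta=\min\Big\{\frac1{14mM},\ \frac1{30}\sqrt{\frac Mn}\Big\}.$$

The *base distribution* is supported on $\{z_1,\dots,z_M,\bar z\}$, with $F(z)=e^{-\beta(\bar z-z)}$ at these points. To *raise* $z_k$ is to multiply $F(z_k)$ by $e^\eta$ and keep the values at the other support points. Consecutive values of $\log F$ differ by at least $1/(7m(M-1))>\eta$, so the result is a distribution function.

An instance is indexed by $\theta\in\{0,\dots,M\}^m$. If $\theta_j=0$, both agents of pair $j$ have the base distribution. If $\theta_j=k\ge1$, we raise $z_k$ for the first agent and $z_{M+1-k}$ for the second.

Round each coordinate of an offer down to the support. This leaves $P$ unchanged and does not lower the profit. Let $s$ be the sum of the rounded coordinates, and let $U$ be the number of them at raised points. The expected profit of the rounded offer is
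$$(b-s)\,e^{-\beta(b/2-s)}\,e^{\eta U}.$$
The product of the first two factors is largest at $s=b/8$, where it equals $V=\frac78e^{-3/7}b\ge b/2$.

An offer of the form $(z_k,z_{M+1-k})$ in every pair has $s=b/8$. So the optimal profit is $Ve^{\eta U^*}$, where $U^*=2|\{j:\theta_j\ne0\}|$. The regret of a step is thus at least
$$V(e^{\eta U^*}-e^{\eta U})\ge\frac{b\eta}2(U^*-U).\tag{4}$$

Draw the $\theta_j$ independently, with $\Pr(\theta_j=0)=1/2$ and $\Pr(\theta_j=k)=1/(2M)$ for $k\in[M]$. Let $u_{jk}(x)\in\{0,1,2\}$ count the agents of pair $j$ whose rounded offer is the point raised under $\theta_j=k$. Define
$$Z_{jk}=\frac1{2n}\sum_{t=1}^nu_{jk}(x(t)).$$
By Lemma 5 in Appendix B, the average of $\mathbb E[Z_{jk}\mid\theta_j=k]$ over $(j,k)\in[m]\times[M]$ is at most $3/4$. By (4), the regret averaged over $\theta$ is at least
$$\frac{b\eta}2\sum_{j,k}\frac{2n}{2M}\big(1-\mathbb E[Z_{jk}\mid\theta_j=k]\big)\ge\frac{b\eta mn}8\ge\frac b{720}\min\Big\{\frac nM,\ d\sqrt{Mn}\Big\}.$$

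It remains to choose $M$. Let $M^*=(n/d^2)^{1/3}$. If $M^*<2$, take $M=2$, and the last minimum equals $n/2$. Otherwise take $M=\min\{K-1,\lfloor M^*\rfloor\}\ge\min\{K,M^*\}/2$. The minimum then equals $d\sqrt{Mn}\ge\rho/\sqrt2$. In both cases, it is at least $\rho/2$. ∎

### 5.3 Discussion

Let $d\ge2$ and $K\ge3$. Theorems 1 and 2 show that the minimax regret is $\tilde\Theta(b\rho)$ in two situations:

- at every horizon, if a constant fraction of the agents are buyers;
- for every number of buyers, if $n\ge d^5$, because then $\rho\ge d\sqrt n\ge d^{7/2}$.

For the examples of Section 1, the rates at long horizons are as follows, up to logarithmic factors.

| | Arbitrary distributions | Supports of size $K$ |
|---|---|---|
| One buyer, $d-1$ sellers | $d^{2/3}n^{2/3}$ | $d\sqrt{Kn}$ |
| $d$ buyers | $d^{5/3}n^{2/3}$ | $d^2\sqrt{Kn}$ |

For constant $d$, independence thus improves the $\sqrt{K^dn}$ bound of [3] to $\sqrt{Kn}$.

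Our results have three limitations. With few buyers and $n<d^5$, the two bounds can differ by a factor of up to $d/b$, besides logarithms. If there are sellers, screening may trade at a loss, although every later offer has a non-negative margin. Finally, the guarantee is statistical: $\tt TradeElim$ handles sets of up to $G^d$ offers, and we give no efficient method for finding its plans.

## 6 Related Work

The closest problems are those of Castiglioni et al. [6] and Bacchiocchi et al. [3], discussed in Section 1. Brüstle et al. [5] also study posted-price profit with two agents. Our theorems say nothing about correlated valuations, so they do not subsume these results. Chen et al. [8] use the product form of the trade probability to get $\tilde O(n^{2/3})$ regret with two independent agents. Their objective is the gain from trade under global budget balance.

From Katariya et al. [12], who also eliminate in stages, we take the view of unobserved partners as a scale factor and the substitution of a choice by one that dominates it. They substitute in order to keep the scale factor large. In Lemma 4, we substitute in order to reduce the dimension of the estimation problem. Zimmert and Seldin [17] extend rank-1 bandits to many factors, but require the best choice in each factor to be independent of the other choices.

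Estimating a log-probability from the wait for a success is known as inverse binomial sampling [9, 16]. Agrawal et al. [1] similarly repeat an assortment until a no-purchase. Elimination with experimental design is standard in linear bandits [15], and Katz-Samuels et al. [13] choose designs through the supremum of the error process, as we do in (2). Lemma 3 is a known type of result on volumetric spanners [4, 11], which we prove for completeness. Our lower bound combines the perturbed demand curves of [14] with the averaging argument of [2].

## 7 Conclusions

We determined the minimax regret of multilateral trade with independent agents and one bit of feedback, up to logarithmic factors and a start-up cost. The number of agents enters polynomially and does not affect the exponents of $n$ or $K$.

Two questions remain. One is whether the start-up cost can be removed when almost all agents are sellers. The other is whether the same rates can be attained in time polynomial in $d$.

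## References

[1] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] F. Bacchiocchi, M. Castiglioni, A. Lunghi, and A. Marchesi. Support-dependent regret rates for profit maximization in multilateral trade. arXiv:2610.08611, 2026.

[4] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

[5] J. Brüstle, S. Di Gregorio, F. Fusco, and S. Leonardi. Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism. arXiv:2611.08173, 2026.

[6] M. Castiglioni, A. Lunghi, and A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.

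[7] N. Cesa-Bianchi, T. Cesari, and V. Perchet. Dynamic pricing with finitely many unknown valuations. *ALT*, 2019.

[8] H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv preprint, 2025.

[9] M. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 1959.

[10] S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

[11] E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

[12] S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. *AISTATS*, 2017.

[13] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

[14] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

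[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] B. van Opheusden, L. Acerbi, and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLOS Computational Biology*, 2020.

[17] J. Zimmert and Y. Seldin. Factored bandits. *NeurIPS*, 2018.

## A Upper Bound

**Lemma 1.** *There is an event $\mathcal E$ of probability $1-O(\lambda^4n^{-4})$ on which the following hold.*

*(a) If line 2 is reached, then $r^*\le14\varepsilon$.*

*(b) If line 3 is reached, then $X_0$ and $X_1$ are correct.*

*(c) Over any initial part of screening, the regret computed with realized profits is $O(\lambda^5d^3\min\{K,1/\varepsilon,\sqrt d\})$.*

*Proof.* Give each possible test $(\tau,i,z)$ its own i.i.d. sequence of trade indicators, and let $p_N$ be the mean of the first $N$. Let $\mathcal E$ be the event that
$$N\,\mathrm{kl}(p_N,F_i(z))\le\lambda$$
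for all tests and all $N\le S/\tau$. By Chernoff's bound, each inequality fails with probability at most $2e^{-\lambda}=2n^{-5}$. By (1), there are $O(\lambda dGS/\varepsilon)=O(\lambda^4n)$ inequalities. This gives the probability bound. We now assume $\mathcal E$.

**One test.** Suppose that the test lasts $N$ steps. Write $F=F_i(z)$, $p=S/N$, and $q=\max\{F,\tau\}$. We claim that
$$\mathrm{kl}(p,q)\le\lambda/N=\lambda p/S.$$
If $S$ trades occurred, then $p=p_N\ge\tau$, and $q$ lies between $p$ and $F$. Otherwise $p_N<p=\tau$, and either $q=p$ or $p_N<p<q=F$. In each case $\mathrm{kl}(p,q)\le\mathrm{kl}(p_N,F)$, which proves the claim.

Suppose that $p\ne q$. Let $p_-$ be the smaller of the two and $p_+$ the larger. Then
$$\frac{(p_+-p_-)^2}{2p_+(1-p_-)}\le\int_p^q\frac{y-p}{y(1-y)}\,dy=\mathrm{kl}(p,q)\le\frac{\zeta^2p_+}8.$$
Hence $1-p_-/p_+\le\frac\zeta2\sqrt{1-p_-}\le\frac12$, and so
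$$\log(p_+/p_-)\le\zeta\sqrt{1-p_-}\le\zeta\sqrt{\log(1/p_-)}.$$
Dividing by $\sqrt{\log(1/p_-)}+\sqrt{\log(1/p_+)}$ gives $|\hat a_i(z)-a_i(z)|\le\zeta$. This also holds if $p=q$.

**One bisection.** An untested point lies between two tested points whose estimates differ by at most $3\zeta$. Since $a_i$ is monotone, $|\hat a_i-a_i|\le4\zeta$ on all of $\mathcal G$.

An interval $(z,z']$ is split only if $a_i(z)-a_i(z')>\zeta$, and such an interval contains a support point. Intervals at the same depth of the bisection are disjoint, and $0\le a_i\le\sqrt\lambda$. So each of the $O(\lambda)$ depths has at most $\min\{K,\sqrt\lambda/\zeta\}$ splits. There are also at most $G$ tests in all. A bisection therefore makes
$$O\big(\lambda^2\min\{K,1/\varepsilon,\sqrt d\}\big)\tag{5}$$
tests.

**One level.** Fix $x\in\mathcal G^d$ and let $P_\tau(x)=\prod_i\max\{F_i(x_i),\tau\}\ge P(x)$. The numbers $\sqrt{\log(1/P_\tau(x))}$ and $\sqrt{\log(1/\hat P(x))}$ are the Euclidean norms of $(a_i(x_i))_i$ and $(\hat a_i(x_i))_i$. They differ by at most $4\zeta\sqrt d=1/(25\sqrt\lambda)$.

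Suppose that $\max\{P(x),\hat P(x)\}\ge2\tau$. Then one of the norms is at most $\sqrt\lambda$, so their squares differ by at most $3/25<1/8$. This implies $P_\tau(x)>\tau$. Every factor of $P_\tau(x)$ then exceeds $\tau$, so $P_\tau(x)=P(x)$. We have shown that
$$\max\{P(x),\hat P(x)\}\ge2\tau\quad\Longrightarrow\quad|\log\hat P(x)-\log P(x)|\le1/8.\tag{6}$$

**Claim (a).** Suppose that $\hat r_{\max}<10\tau$. Either $r^\circ<2\tau$, or (6) applies to a best grid offer and gives $r^\circ\le e^{1/8}\hat r_{\max}$. In both cases,
$$r^\circ\le12\tau.\tag{7}$$
The last level has $\tau\le\varepsilon$, so (a) follows from (3).

**Claim (b).** Suppose that $\hat r_{\max}\ge10\tau$. Applying (6) to a maximizer of $\hat r$ gives $r^\circ\ge e^{-1/8}\hat r_{\max}$. Applying it to a best grid offer then gives $r^\circ\le e^{1/8}\hat r_{\max}$.

If $\Delta(x)\le1$, then $P(x)\ge10e^{-9/8}\tau>2\tau$. If $x\in X_0$, then $\hat P(x)\ge10e^{-3/2}\tau>2\tau$. For all these offers, (6) shows that $\log(\hat r_{\max}/\hat r(x))$ is within $1/4$ of $\Delta(x)$. The thresholds $3/2$ and $3/4$ in line 3 now give (b).

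**Claim (c).** Every level that is run has $r^*\le28\tau$. This is clear for $\tau=1$. For later levels, it follows from (7) at level $2\tau$, together with (3) and $\varepsilon<2\tau$.

A test has at most $S/\tau$ steps and at most $S$ trades, and each trade loses at most $d$. Its realized regret is at most $28bS+dS=O(d^2\lambda^2)$. Multiplying by (5), by the $d$ agents, and by the $O(\lambda)$ levels gives (c). ∎

**Lemma 2.** *A probe of an offer with $P(x)>0$ returns $Y=\log P(x)+\xi$, where $\xi$ is a centered standard Gumbel variable independent of the past. Moreover, $\mathbb E[e^{s\xi}]\le e^{2s^2}$ for $|s|\le1/2$.*

*Proof.* Condition on the past and let $p=P(x)$. For $s\ge0$,
$$\mathbb E[e^{-sW}]=\sum_{N\ge1}p(1-p)^{N-1}(1+s)^{-N}=\frac p{p+s}.$$
So $pW$ is standard exponential, and $\xi=-\log(pW)-\gamma$ has the stated law. By the product formula for the gamma function,
$$\mathbb E[e^{s\xi}]=e^{-\gamma s}\Gamma(1-s)=\prod_{k\ge1}\frac{e^{-s/k}}{1-s/k}.$$
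For $|y|\le1/2$, we have $-y-\log(1-y)\le y^2$. The product is thus at most $e^{\pi^2s^2/6}$ when $|s|\le1/2$. ∎

**Lemma 3.** *Let a finite set $H$ of vectors span a space of dimension $D\ge1$. There are $v_1,\dots,v_{2D}\in H$ such that every $v\in H$ equals $\sum_sc_sv_s$ for some $c$ with $\|c\|_2\le1$.*

*Proof.* Work in the span of $H$. Choose the list, allowing repetitions, to maximize $\det A$, where $A=\sum_sv_sv_s^\top$. Fix $v\in H$ and let $A'=A+vv^\top$. Then $\det A'=(1+v^\top A^{-1}v)\det A$.

As $y$ ranges over $v_1,\dots,v_{2D},v$, the numbers $y^\top(A')^{-1}y$ sum to $D$. One of them is therefore below $1/2$. Removing that vector leaves a list of length $2D$ whose determinant exceeds $\frac12\det A'$. By maximality, $v^\top A^{-1}v\le1$.

Now set $c_s=v_s^\top A^{-1}v$. Then $\sum_sc_sv_s=v$ and $\|c\|_2^2=v^\top A^{-1}v\le1$. ∎

**Lemma 4.** *Let $\sigma=\tilde\Delta_\ell\ge\varepsilon$, and let $X_{\ell-1}$ and $X_\ell$ be correct. Then stage $\ell$ has a plan of length*
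$$O\big(\lambda^4d^2\sigma^{-2}\min\{K\sigma/\varepsilon,\ G\}\big).$$

*Proof.* Our plan depends on the unknown supports. This is harmless, because we use it only to bound the length of a shortest plan.

**Substitution.** Call $z\in\mathcal G$ a *corner* of agent $i$ if $F_i(z)>0$ and $F_i(z')<F_i(z)$ for all grid points $z'<z$. Each agent has at most $K$ corners. If $F_i(z)>0$, let $h_i(z)$ be the largest corner not exceeding $z$, so that $F_i(h_i(z))=F_i(z)$. The *lag* of $z$ is the number of grid steps from $h_i(z)$ to $z$.

Take $x\in X_\ell$ and replace any of its coordinates $x_i$ by $h_i(x_i)$. This preserves $P$ and does not decrease $w$. The new offer has gap at most $2\sigma=\tilde\Delta_{\ell-1}$, so it belongs to $X_{\ell-1}$.

Let $h(x)$ be the offer with all coordinates replaced. Since $r(h(x))\le r^\circ\le e^{2\sigma}r(x)$ and $w\le1$, we have $w(h(x))-w(x)\le2\sigma$. Every grid step except possibly the last has length at least $\varepsilon b/d$. Writing $g_i$ for the lag of $x_i$ and $\kappa=\sigma/\varepsilon\ge1$, we get
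$$\sum_{i=1}^d\max\{g_i-1,0\}\le2\kappa d.\tag{8}$$

**Decomposition.** Let $J=\lceil\log_2(2d)\rceil$. For $0\le j\le J$, obtain $x^{(j)}$ from $x$ by replacing all coordinates with $g_i>1+2^j\kappa$. By (8), $x^{(J)}=x$. Thus $\phi(x)=\sum_{j=0}^Jv_j(x)$, where
$$v_0(x)=\phi(x^{(0)}),\qquad v_j(x)=\phi(x^{(j)})-\phi(x^{(j-1)})\quad(j\ge1).$$

By (8), $v_j(x)$ involves at most $4d/2^j$ agents. It is determined by these agents and their coordinates in $x^{(j)}$. As $x$ ranges over $X_\ell$, it therefore takes at most $(dG+1)^{4d/2^j}$ values.

Let $H_j$ be the set of vectors $\phi(x^{(j')})$ with $x\in X_\ell$ and $j'\le j$. These vectors use only grid points with lag at most $1+2^j\kappa$. Their span has dimension
$$D_j\le d\min\{3\cdot2^jK\kappa,\ G\}.$$
As $j$ grows, the bound on the dimension at most doubles, while the bound on the logarithm of the number of values halves.

**The plan.** Set
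$$t=\frac\sigma{8(J+1)},\qquad L_j=\frac{4d}{2^j}\log(dG+1)+\log\big(2(J+1)n^2\big),\qquad q_j=\Big\lceil\frac{32L_j}{t^2}\Big\rceil.$$
For each $j$, apply Lemma 3 to $H_j$ and list each of the resulting $2D_j$ offers $q_j$ times.

Each value of $v_j$ is a member of $H_j$ or a difference of two members. So it is a combination of the $2D_j$ chosen vectors with coefficient norm at most $2$. Fix one such combination for each value, and divide each coefficient equally among the $q_j$ repetitions. The resulting vector $\alpha$ has $\|\alpha\|_2^2\le4/q_j$ and $\|\alpha\|_\infty\le2/q_j$.

By Lemma 2 and Chernoff's method with parameter $tq_j/16$,
$$\Pr\Big(\Big|\sum_s\alpha_s\xi_s\Big|>t\Big)\le2e^{-t^2q_j/32}\le2e^{-L_j}.$$
Take a union bound over $j$ and over the values of $v_j$. With probability at least $1-n^{-2}$, all these errors are at most $t$. Let $\alpha(x)$ be the sum of the coefficient vectors of $v_0(x),\dots,v_J(x)$. Its error is then at most $(J+1)t=\sigma/8$, so (2) holds.

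**Length.** Since $2^J<4d$, we have $L_j=O(\lambda d/2^j)$. Hence $D_jL_j=O(\lambda d^2\min\{K\kappa,G\})$ for every $j$. The plan has length $\sum_j2D_jq_j$, and the claim follows from $J+1=O(\lambda)$. ∎

## B Lower Bound

We use the notation of the proof of Theorem 2. The learner can reduce the noise by making most agents accept for sure, but it then learns about fewer agents. The next proof shows that these two effects cancel.

**Lemma 5.** *For every algorithm,*
$$\frac1{mM}\sum_{j=1}^m\sum_{k=1}^M\mathbb E[Z_{jk}\mid\theta_j=k]\le\frac34.$$

*Proof.* Let $\mathbb P_{jk}$ be the law of the offers and trade indicators given $\theta_j=k$, and let $\mathbb E_{jk}$ be the corresponding expectation. Let $Q_j(x)$ be the number of agents in pair $j$ who are offered less than $\bar z$, and let $Q=\sum_jQ_j$. Then $\sum_ku_{jk}=Q_j\le2$, so $\sum_kZ_{jk}\le1$.

A paired agent who is offered less than $\bar z$ accepts with probability at most $e^{-\beta\bar z/2+\eta}\le e^{-1/(14m)}$. In every instance, therefore, $P(x)\le e^{-Q(x)/(14m)}$.

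Fix $x$ and all coordinates of $\theta$ except $\theta_j$. Let $p$ and $q$ be the trade probabilities under $\theta_j=0$ and $\theta_j=k$. Then $p=qe^{-\eta u_{jk}(x)}$. If $u_{jk}(x)\ge1$,
$$\mathrm{kl}(p,q)\le\frac{(q-p)^2}{q(1-q)}\le\frac{4\eta^2}{1/q-1}\le56m\eta^2\,\frac{u_{jk}(x)}{Q(x)}.$$
The final bound also holds if $u_{jk}(x)=0$, with the convention $0/0=0$.

We apply the chain rule over the $n$ steps. We then average over the other coordinates of $\theta$, using the joint convexity of the divergence. This gives
$$\sum_{k=1}^M\mathrm{KL}(\mathbb P_{j0},\mathbb P_{jk})\le56m\eta^2\,\mathbb E_{j0}\Big[\sum_{t=1}^n\frac{Q_j(x(t))}{Q(x(t))}\Big].$$

Since $\Pr(\theta_j=0)=1/2$, the expectation of a non-negative variable under $\mathbb P_{j0}$ is at most twice its unconditional expectation. Also $\sum_jQ_j/Q\le1$. Summing over $j$ yields
$$\frac1{mM}\sum_{j,k}\mathrm{KL}(\mathbb P_{j0},\mathbb P_{jk})\le\frac{112\,\eta^2n}M\le\frac{112}{900}.$$

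Finally, $Z_{jk}\in[0,1]$. Pinsker's and Jensen's inequalities give
$$\frac1{mM}\sum_{j,k}\mathbb E_{jk}[Z_{jk}]\le\frac1{mM}\sum_{j,k}\mathbb E_{j0}[Z_{jk}]+\sqrt{\frac{56}{900}}\le\frac1M+\frac14\le\frac34.\qquad∎$$
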